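\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Zz}{\mathbb Z}
\newcommand{\Td}{\mathbb T^d}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{{\rm op}}
\newcommand{\bz}{\mathbf z}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bv}{\mathbf v}

\title{Minimax estimation of a periodic drift under common noise:\\ the role of the moment Lyapunov exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n\ge2$ diffusions in $\R^d$ which start from the same point, share a proportion $\rho$ of their Brownian noise, and are observed continuously on $[0,T]$. The drift is periodic, has H\"older smoothness $s\ge2$, and satisfies a generic nondegeneracy condition. Both $n$ and $1/\eps$, where $\eps=\sqrt{1-\rho}$, may grow polynomially in $T$. For $d\le2$ and a negative top Lyapunov exponent, we prove that the optimal quadratic risk for the drift minus its mean is, up to logarithmic factors,
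\[
\Big(\frac{\eps^2}{nT}\Big)^{\frac{2s}{2s+d}}+\Big(\frac{\eps^{2-\alpha}}{nT}\Big)^{\frac{2s}{2s+d-\alpha}}+\frac1{nT^{2/\alpha}},
\]
where $\alpha\in(0,1]$ is the positive zero of the moment Lyapunov exponent. For a nonnegative Lyapunov exponent, only the first term remains, up to a factor $T^{o(1)}$. That term is the rate suggested by regression with common noise. The other two come from the rare periods during which the paths are not synchronized. In dimension one $\alpha=1$ always, and in dimension two every $\alpha\in(0,1)$ occurs. The same results hold for $d\ge3$ under a stability condition. The estimator does not use $\alpha$, and uses only a lower bound on $s$.
\end{abstract}

{\footnotesize\noindent\textbf{Keywords:} Adaptive estimation, Common noise, Diffusion processes, Lyapunov exponents, Minimax rates.}

\section{Introduction}

Let $W_0,\dots,W_n$ be independent $d$-dimensional Brownian motions, and suppose that the processes
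\begin{equation}\label{model}
dX_i(t)=b(X_i(t))\,dt+\sqrt\rho\,dW_0(t)+\sqrt{1-\rho}\,dW_i(t),\qquad X_i(0)=x_0,\qquad i=1,\dots,n,
\end{equation}
are observed on $[0,T]$. The parameter $\rho\in[0,1)$ is determined by the quadratic covariations of the paths, so it is known. We set $\eps=\sqrt{1-\rho}$. The drift $b\colon\R^d\to\R^d$ is unknown and $\Zz^d$-periodic. We write $b=\mu+b^\star$, where the level $\mu$ is the mean of $b$ over $[0,1]^d$. For fixed $\rho>0$, the risk for the level is at least of order $1/T$, whatever $n$ is. Our subject is the optimal risk for $b^\star$, as a function of $n$, $T$ and $\rho$.

Nonparametric drift estimation is well developed for one long path, see \citet{DR} and, for periodic drifts, \citet{NR}. For independent paths we refer to \citet{CGC}. \citet{CM} allow correlated Brownian motions, under a sparsity condition which excludes \eqref{model}. Model \eqref{model} is the stated motivation of \citet{CN}, who also give references on its parametric version. They replace it by a regression model with the same noise and an independent design, and construct an adaptive projection estimator. With the noise variance of an Euler scheme, their risk bounds suggest a variance of order $\eps^2/(nT)$ for each coefficient of $b^\star$. For smoothness $s$, this leads to the rate
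\[
\psi(0):=\Big(\frac{\eps^2}{nT}\Big)^{\frac{2s}{2s+d}} .
\]

We determine when this rate is correct for \eqref{model}, and what replaces it otherwise. For $a\in(0,1]$, let
\begin{equation}\label{rate}
\psi(a):=\Big(\frac{\eps^2}{nT}\Big)^{\frac{2s}{2s+d}}+\Big(\frac{\eps^{2-a}}{nT}\Big)^{\frac{2s}{2s+d-a}}+\frac1{nT^{2/a}} .
\end{equation}
Assume that $b$ is nondegenerate with smoothness $s\ge2$, that $n$ and $1/\eps$ are at most polynomial in $T$ and, if $d\ge3$, that a stability condition holds. The answer then depends on the top Lyapunov exponent $\lambda$ of the diffusion. If $\lambda\ge0$, the rate is $\psi(0)$, up to a factor $T^{o(1)}$. If $\lambda<0$, it is $\psi(\alpha)$ up to logarithmic factors, where $\alpha=\alpha(b)$ is the positive zero of the moment Lyapunov exponent. One estimator attains these rates simultaneously, and they cannot be improved on any neighbourhood of $b$. In dimension one, $\alpha=1$ for every drift with minimal period 1, and the rate is
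\begin{equation}\label{rate1}
\Big(\frac{1-\rho}{nT}\Big)^{\frac{2s}{2s+1}}+\frac{\sqrt{1-\rho}}{nT}+\frac1{nT^2}.
\end{equation}

The mechanism can be described informally. The difference of two paths has noise level $\eps$ and signal $b(X_2)-b(X_1)$. When $\lambda<0$, the common noise keeps the paths at distance about $\eps$ most of the time, so that the signal is small too. The paths separate in bursts, and spend a fraction about $(\eps/r)^\alpha$ of the time at distance $r$. A frequency $k$ with $|k|\le1/\eps$ is best seen during the bursts of size $1/|k|$. This gives the variance $\eps^{2-\alpha}/(nT|k|^\alpha)$, and hence the effective dimension $d-\alpha$ in \eqref{rate}. Finally, no burst much larger than $\eps T^{1/\alpha}$ occurs before time $T$, which accounts for the last term.

The dynamical ideas have a long history. For moment Lyapunov exponents we refer to \citet{Arnold}. \citet{BS} use the associated eigenfunctions to study two-point motions near the diagonal, and we borrow this idea; see \citet{GHL} for a recent treatment of random circle maps. Power tails for random linear recursions go back to \citet{Kesten}. Power laws for the distance between weakly perturbed synchronized systems are described in physics by \citet{Pik} and \citet{Nakao}, among others. We prove the nonasymptotic versions that we need, uniformly in $b$ and $\eps$. The weights of our estimator are a preconditioned block version of the $W$-decorrelation of \citet{DMST}, and their analysis resembles that of \citet{SV}. To our knowledge, the rate \eqref{rate} and the link between minimax risk and moment Lyapunov exponents are new.

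Section \ref{sec:model} contains the assumptions, the properties of $\alpha$ and the estimators of the coefficients. Section \ref{sec:bounds} gives the bounds on the bursts and on the empirical norm. The adaptive estimator is studied in Section \ref{sec:adapt} (Theorem \ref{thm:upper}). The lower bound (Theorem \ref{thm:lower}) and a discussion of the rates follow in Section \ref{sec:lower}. The remaining proofs are in Section \ref{sec:proofs}, and the classical tools are stated in the Appendix.

\section{Model and projection estimator}\label{sec:model}

\subsection{General notation}

Let $\Td=\R^d/\Zz^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $\mathbb L^2(\Td)$, and $\ell=\log T$. The H\"older norm $\|\cdot\|_{C^s}$ is normalized so as to dominate the supremum norms of $b$, $Db$ and $D^2b$.

\begin{ass}\label{ass:b}
For some $s\ge2$ and $L,\gamma>0$, the drift belongs to the class $\mathcal B(s,L,\gamma)$ of periodic functions such that $\|b\|_{C^s}\le L$ and
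\begin{equation}\label{ND}
\int_{\Td}\big(w\cdot[b(x+z)-b(x)]\big)^2dx\ge\gamma|w|^2|z|^2\qquad\text{for all }w\in\R^d,\ z\in[-\tfrac12,\tfrac12]^d .
\end{equation}
\end{ass}

\begin{ass}\label{ass:regime}
For some fixed $K\ge1$, we have $2\le n\le T^K$ and $T^{-K}\le\eps\le1$.
\end{ass}

The positive constants $c,C$ may change from line to line. They depend only on $d,s,L,\gamma,K$, and on a number $a_0\in(0,1]$ when one is introduced. Statements involving $T$ are meant for $T\ge T_0$, where $T_0$ has the same dependence. An event is called \emph{overwhelming} if its probability is at least $1-e^{-c\ell^2}$. An intersection of $T^C$ such events is overwhelming.

Let $Z_i(t)$ be the representative of $X_i(t)-X_1(t)$ in $[-\frac12,\frac12)^d$. We set $Z=Z_2$ and $\bZ=(Z_2,\dots,Z_n)$. For a tuple of vectors $\bv=(v_i)$ and a matrix $A$, we write $|\bv|=\max_i|v_i|$ and $A\bv=(Av_i)$. The processes $X_1$, $(X_1,Z)$ and $(X_1,\bZ)$ are Markov, and subscripts as in $\E_{x,z}$ indicate their starting point.

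\subsection{About the exponent $\alpha$}

The process $X_1$ is driven by a standard Brownian motion, so its law does not depend on $\rho$. Its linearization solves $\dot A_t=Db(X_1(t))A_t$, $A_0={\rm Id}$. By subadditivity, the limits
\[
\lambda=\lim_{k\to\infty}\frac1k\sup_x\E_x\log\|A_k\|_\op,\qquad \Lambda(p)=\lim_{k\to\infty}\frac1k\log\sup_x\E_x\|A_k\|_\op^p\quad(p>0)
\]
exist. They are the top Lyapunov exponent and the moment Lyapunov exponent. We define
\[
\alpha=\alpha(b):=\inf\{p>0:\Lambda(p)\ge0\}.
\]

\begin{prop}\label{prop:alpha}
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass:b}, $\alpha\in[0,1]$. Moreover $\alpha>0$ if and only if $\lambda<0$, and $\alpha$ is then the only positive zero of $\Lambda$. If $d=1$, then $\alpha=1$.
\item[(ii)] If $b,b'\in\mathcal B(s,L,\gamma)$ and $\|b-b'\|_{C^1}\le\delta\le1/2$, then
$|\alpha(b)-\alpha(b')|\,(\alpha(b)\vee\alpha(b'))\le C/\log(1/\delta)$.
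\item[(iii)] A periodic $b\in C^s$ satisfies \eqref{ND} for some $\gamma>0$ if and only if, for each $w\ne0$, the function $w\cdot b$ has no period outside $\Zz^d$. These drifts form an open dense subset of the periodic $C^s$ functions. If $d=2$, then $\alpha$ takes every value of $[0,1)$ on this set.
\end{enumerate}
\end{prop}

\subsection{Estimators of the coefficients}\label{sec:est}

We use the orthonormal basis $\varphi_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$, $k\in\Zz^d$, and write $b^\star=\sum_{k\ne0}\theta_k\varphi_k$ with $\theta_k\in\R^d$. For a real function $f=\sum_kf_k\varphi_k$, set
\[
\mathcal E_r(f):=\sum_k(1\wedge r|k|)^2f_k^2 .
\]
Let $s_0\in[2,s]$ be a known lower bound on the smoothness; for $d\le2$ we simply take $s_0=2$. Let $m$ be the smallest power of two with $m^{2s_0}\ge nT/\eps^2$, and put
\[
\mathcal K=\{k\in\Zz^d:0<|k|\le m\},\qquad S_m={\rm span}\{\varphi_k:k\in\mathcal K\}.
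\]

A \emph{tuning} is a triple $(r,H,\tau)$ of integer powers of two with $r\in[\eps,1]$ and $H,\tau\in[1,T]$. Fix a tuning. We form $n'=\lfloor n/2\rfloor$ pairs of paths and $J=\lfloor T/H\rfloor$ time blocks $I_j=[(j-1)H,jH]$. For $i\le n'$, let $Y_i=X_{2i}-X_{2i-1}$ and
\[
\Delta_if(t)=\big[f(X_{2i}(t))-f(X_{2i-1}(t))\big]\,\mathbf 1\{{\rm dist}(Y_i(t),\Zz^d)\le r\}.
\]
The least-squares contrast on block $j$ is determined by the matrices
\[
\widehat\Psi_j=\Big(\frac1{n'}\sum_{i=1}^{n'}\int_{I_j}\Delta_i\varphi_k\,\Delta_i\varphi_{k'}\,dt\Big)_{k,k'\in\mathcal K},\qquad
\widehat G_j=\Big(\frac1{n'}\sum_{i=1}^{n'}\int_{I_j}\Delta_i\varphi_k\,dY_i^\top\Big)_{k\in\mathcal K}\in\R^{\mathcal K\times d}.
\]
The design depends on the past noise. We therefore do not invert $\sum_j\widehat\Psi_j$, and use predictable weights instead. Let $P$ be the diagonal matrix with entries $P_{kk}=\tau(1\wedge r|k|)^2$. Given $k\in\mathcal K$, let $e_k$ be the corresponding coordinate vector of $\R^{\mathcal K}$, and define
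\begin{equation}\label{recursion}
u_1=P^{-1}e_k,\qquad u_{j+1}=u_j-P^{-1}\widehat\Psi_ju_j,\qquad \widetilde\theta_k=\sum_{j=1}^J\widehat G_j^\top u_j,\qquad v_k=\frac{\eps^2}{nP_{kk}} .
\end{equation}
We say that the tuning is \emph{accepted for $k$} if
\begin{equation}\label{accept}
\sum_{j=1}^Ju_j^\top\widehat\Psi_ju_j\le\frac1{P_{kk}}\qquad\text{and}\qquad|Pu_{J+1}|^2\le v_k .
\end{equation}
Both conditions can be checked on the data.

\section{Bounds on the empirical norm and on the error}\label{sec:bounds}

\subsection{First bound for an accepted tuning}

\begin{prop}\label{prop:error}
Under Assumptions \ref{ass:b} and \ref{ass:regime}, there is an overwhelming event on which $|\widetilde\theta_k-\theta_k|\le\ell\sqrt{v_k}$ for every $k\in\mathcal K$ and every tuning accepted for $k$.
\end{prop}

Thus $v_k$ plays the role of a variance, and the question is which tunings are accepted. This depends on the distance between the paths.

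\subsection{Bursts and empirical norm}

Assumptions \ref{ass:b} and \ref{ass:regime} are in force in this subsection. The first result bounds the frequency and the size of the bursts from above.

\begin{prop}\label{prop:moments}
Assume that $\alpha\ge a_0$.
\begin{enumerate}
\item[(i)] For all $x,z$ and $t\ge0$, we have $\E_{x,z}|Z(t)|^\alpha\le\ell^C\big(\eps^\alpha+\mathbf 1_{z\ne0}\,e^{-t/\ell^C}\big)$.
\item[(ii)] There is $C_0$ such that, if $T\eps^\alpha\le\ell^{-C_0}$, then in Model \eqref{model}
\[
\Pp\Big(\int_0^T|\bZ(t)|^2dt\le\ell^C\eps^2T^{2/\alpha}\Big)\ge\frac9{10}.
\]
\end{enumerate}
\end{prop}

The second result shows that bursts do occur with this frequency, and that they are informative at every location and in every direction.

\begin{prop}\label{prop:bursts}
Let $a\in[a_0,1]$ and $r\in[\eps,1]$. Assume either that $a=\alpha$, or that $a\ge\alpha$ and $r=1$. There is $C_1$ such that, for all $x,z$, all $H\ge\ell^{C_1}$ and all $f\in S_m$,
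\[
\E_{x,z}\int_0^H(\Delta_1f(t))^2dt\ge\ell^{-C_1}(\eps/r)^a\,\mathcal E_r(f).
\]
\end{prop}

We also need an upper bound on the empirical norm of one block.

\begin{lem}\label{lem:occ}
Let $1\le H\le T$, let $r\le1$ be a power of two, and set $\Theta=\ell^3(H+m^{(d-2)_+})$. For any starting points of the paths, there is an overwhelming event on which, for all $i$ and all $f\in S_m$,
\[
\int_0^Hf(X_i(t))^2dt\le C\Theta\|f\|^2,\qquad\int_0^H(\Delta_if(t))^2dt\le C\Theta\,\mathcal E_r(f).
\]
\end{lem}

\section{Adaptive result}\label{sec:adapt}

For each $k\in\mathcal K$, we select an accepted tuning with the smallest $v_k$, breaking ties by a fixed rule. Denote this value by $\widehat v_k$, and keep the notation $\widetilde\theta_k$ for the corresponding estimator. We then apply hard thresholding, as in \citet{DJ}:
\[
\widehat\theta_k=\widetilde\theta_k\,\mathbf 1\big\{2\ell\sqrt{\widehat v_k}\le|\widetilde\theta_k|\le T\big\},\qquad\widehat b^\star=\sum_{k\in\mathcal K}\widehat\theta_k\varphi_k .
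\]
If no tuning is accepted for $k$, we set $\widehat\theta_k=0$.

\begin{thm}\label{thm:upper}
Let Assumptions \ref{ass:b} and \ref{ass:regime} hold. If $d\ge3$, assume also the stability condition
\begin{equation}\label{stab}
(nT/\eps^2)^{\frac{d-2}{2s_0}}\le T^{1-1/K}\eps^{\alpha(b)} .
\end{equation}
\begin{enumerate}
\item[(i)] For each $a_0\in(0,1]$ there are $C$ and $T_0$ such that, if $\alpha(b)\ge a_0$ and $T\ge T_0$,
\[
\E\|\widehat b^\star-b^\star\|^2\le(\log T)^C\,\psi(\alpha(b)).
\]
\item[(ii)] For each $\eta>0$ there are $a>0$ and $T_0$ such that, if $\alpha(b)\le a$ and $T\ge T_0$,
\[
\E\|\widehat b^\star-b^\star\|^2\le T^\eta\,\psi(0).
\]
In particular, this applies whenever $\lambda\ge0$.
\end{enumerate}
\end{thm}

For $d\le2$ there is no stability condition, and the estimator uses none of $s,L,\gamma,K,\alpha$. The proof rests on the following lemma.

\begin{lem}\label{lem:accept}
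Let $(a,r)$ be as in Proposition \ref{prop:bursts}, with $r$ a power of two. There is $C_2$ such that, if
\begin{equation}\label{enough}
T(\eps/r)^a\ge\ell^{C_2}m^{(d-2)_+},
\end{equation}
then on an overwhelming event
\[
\widehat v_k\le\ell^C\,\frac{\eps^2}{nT}\,\frac{(r/\eps)^a}{(1\wedge r|k|)^2}\qquad\text{for all }k\in\mathcal K .
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The loss is always at most $T^C$, so complements of overwhelming events are negligible. We work on the event of Proposition \ref{prop:error}. If $|\widetilde\theta_k|\ge2\ell\sqrt{\widehat v_k}$, then $|\widetilde\theta_k|\le2|\theta_k|\le T$. The coefficient is then kept, with error at most $\ell\sqrt{\widehat v_k}\le|\theta_k|$. Otherwise the error is $|\theta_k|\le3\ell\sqrt{\widehat v_k}$. By Jackson's theorem, $\sum_{|k|>M}|\theta_k|^2\le CM^{-2s}$ for $M\ge1$. Hence
\begin{equation}\label{oracle}
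\|\widehat b^\star-b^\star\|^2\le\sum_{k\in\mathcal K}\min\big(|\theta_k|^2,9\ell^2\widehat v_k\big)+C\frac{\eps^2}{nT}.
\end{equation}
Splitting the sum at $M=\delta^{-1/(2s+d-a)}$, we also get, for $a\in[0,1]$ and $T^{-C}\le\delta\le1$,
\begin{equation}\label{sum}
\sum_{k\ne0}\min\big(|\theta_k|^2,\delta|k|^{-a}\big)\le C\ell\,\delta M^{d-a}+CM^{-2s}\le C\ell\,\delta^{\frac{2s}{2s+d-a}}.
\end{equation}

(i) Let $r^*=\eps(T\ell^{-C_2})^{1/\alpha}\ge2\eps$. For $d\le2$, Condition \eqref{enough} with $a=\alpha$ means that $r\le r^*$. For $d\ge3$, \eqref{stab} implies that it holds for all $r\le1$, and that $r^*\ge1$. Given $k$, choose a power of two $r\in[\eps,1\wedge r^*]$ within a factor 2 of $\max(\eps,\min(1/|k|,r^*))$. Lemma \ref{lem:accept} gives
\[
\widehat v_k\le\ell^C\times
\begin{cases}
\eps^2/(nT)&\text{if }1/|k|\le\eps,\\
\eps^{2-\alpha}/(nT|k|^\alpha)&\text{if }\eps<1/|k|\le r^*,\\
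1/(nT^{2/\alpha}|k|^2)&\text{if }r^*<1/|k|.
\end{cases}
\]
By \eqref{sum}, the first two cases contribute the first two terms of $\psi(\alpha)$ to \eqref{oracle}, up to $\ell^C$. The third case only occurs for $d\le2$, where $\sum_{k\in\mathcal K}|k|^{-2}\le C\ell$. It contributes the third term.

(ii) Take $a=a_0=\min(\eta/(2K),1/(2K^2))$ and $r=1$. Then $T\eps^a\ge T^{1-1/(2K)}$, so \eqref{enough} holds, by \eqref{stab} when $d\ge3$. Lemma \ref{lem:accept} gives $\widehat v_k\le\ell^CT^{\eta/2}\eps^2/(nT)$. We conclude with \eqref{oracle} and \eqref{sum}.
\end{proof}

\section{Lower bound and discussion of the rates}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $d\ge1$, let Assumption \ref{ass:regime} hold, and let $b_0\in\mathcal B(s,L/2,2\gamma)$ with $s\ge2$. Let $\mathcal V$ be a ball of periodic $C^s$ functions centered at $b_0$, of any sufficiently small fixed radius. For $T$ large enough,
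\[
\inf_{\widetilde b}\sup_{b\in\mathcal V}\E_b\|\widetilde b-b^\star\|^2\ge c\,\psi(0),
\]
where the infimum is over all estimators. If $\alpha(b_0)>0$, then moreover
\[
\inf_{\widetilde b}\sup_{b\in\mathcal V}\frac{\E_b\|\widetilde b-b^\star\|^2}{\psi(\alpha(b))}\ge(\log T)^{-C}.
\]
Here the constants also depend on $\mathcal V$.
\end{thm}

\begin{proof}
For a small radius, $\mathcal V\subset\mathcal B(s,L,\gamma)$. The correlation matrix of the $n$ noises has eigenvalue $1+(n-1)\rho$ on constant vectors and $\eps^2$ on their orthogonal complement. By Girsanov's theorem, $\log(d\Pp_{b+f}/d\Pp_b)=M_T-I(f)/2$, where $M$ is a continuous $\Pp_b$-martingale with terminal bracket
\begin{equation}\label{info}
I(f)=\int_0^T\Big[\frac1{2n\eps^2}\sum_{i,i'=1}^n|f(X_i)-f(X_{i'})|^2+\frac n{1+(n-1)\rho}\Big|\frac1n\sum_{i=1}^nf(X_i)\Big|^2\Big]dt .
\end{equation}
Write $\alpha=\alpha(b_0)$. Every drift $b$ used below satisfies $\|b-b_0\|_{C^1}\le T^{-c}$. When $\alpha>0$, Proposition \ref{prop:alpha}(ii) gives $|\alpha(b)-\alpha|\le C/\ell$, and so $\psi(\alpha(b))\le C\psi(\alpha)$. It is therefore enough to obtain each term of $\psi(\alpha)$ separately. Fix a unit vector $\mathbf e\in\R^d$.

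\emph{First two terms.} Let $g\neq0$ be smooth, with integral zero and support in $(0,1)^d$. Let $1/h$ be an integer and let $x_l$ range over the grid of mesh $h$ in $\Td$. Put $f_l(x)=\delta h^sg((x-x_l)/h)\,\mathbf e$. For a small constant $\delta$, the drifts $b_\omega=b_0+\sum_l\omega_lf_l$, with $\omega_l\in\{0,1\}$, all belong to $\mathcal V$. The supports are disjoint, so
\[
\sum_l|f_l(x)|^2\le C\delta^2h^{2s},\qquad\sum_l|f_l(x+z)-f_l(x)|^2\le C\delta^2h^{2s}(1\wedge|z|/h)^2 .
\]
The paths are exchangeable. By \eqref{info}, the average Kullback divergence between neighbouring $\omega$'s is thus at most
\[
C\delta^2h^{2s+d}\,nT\,\Big(1+\eps^{-2}\sup_{\omega,t}\E_{b_\omega}(1\wedge|Z(t)|/h)^2\Big).
\]
If this is at most $1/2$, Assouad's lemma gives the lower bound $ch^{2s}$. Bounding the supremum by 1, we may take $h^{2s+d}$ of order $\eps^2/(nT)$, which gives $c\psi(0)$. If $\alpha>0$, we use instead $(1\wedge x)^2\le x^{\alpha(b_\omega)}$. By Proposition \ref{prop:moments}(i) with $z=0$, the supremum is then at most $\ell^C(\eps/h)^\alpha$. We may take $h^{2s+d-\alpha}$ of order $\ell^{-C}\eps^{2-\alpha}/(nT)$, which gives the second term.

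\emph{Third term.} We have
\[
\frac1{nT^{2/\alpha}}=\frac{\eps^{2-\alpha}}{nT}\,(T\eps^\alpha)^{1-2/\alpha}.
\]
If $T\eps^\alpha>\ell^{-C_0}$, this is at most $\ell^C$ times the second term, and there is nothing to prove. Otherwise, take $f=\delta'\varphi_k\mathbf e$ with $|k|=1$. By \eqref{info} and Proposition \ref{prop:moments}(ii), $I(f)\le\ell^C\delta'^2nT^{2/\alpha}$ with $\Pp_{b_0}$-probability at least $9/10$. Choose $\delta'$ so that this bound equals $1/10$. By the exponential martingale inequality, $\Pp_{b_0}(M_T\le-1,\,I(f)\le1/10)\le e^{-5}$. The likelihood ratio thus exceeds $e^{-2}$ with probability at least $1/2$, so $\int d\Pp_{b_0}\wedge d\Pp_{b_0+f}\ge e^{-2}/2$. Any estimator then has risk at least $c\delta'^2\ge\ell^{-C}/(nT^{2/\alpha})$ at one of these two drifts.
\end{proof}

In dimension one $\alpha$ is constant, and the two theorems give a global statement.

\begin{cor}\label{cor:1d}
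Let $d=1$ and $s\ge2$, let Assumption \ref{ass:regime} hold, and assume that $\mathcal B(s,L/2,2\gamma)$ is not empty. Up to powers of $\log T$, the minimax quadratic risk for $b^\star$ over $\mathcal B(s,L,\gamma)$ is \eqref{rate1}.
\end{cor}

Each term of \eqref{rate1} dominates in some range. For fixed $n$ and $\eps=T^{-\beta}$, we obtain the following rates.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|ccc}
&$0\le\beta\le\frac1{2s-1}$&$\frac1{2s-1}\le\beta\le1$&$\beta\ge1$\\\hline
Risk, up to logarithms&$T^{-2s(1+2\beta)/(2s+1)}$&$T^{-1-\beta}$&$T^{-2}$
\end{tabular}
\end{center}
The regression rate is thus too optimistic by a power of $T$ as soon as $\beta>1/(2s-1)$. Even so, in that range two paths determine the function $b^\star$ at a rate faster than $1/T$. In dimension two, the limiting rate $T^{-2}$ becomes $T^{-2/\alpha}$, and by Proposition \ref{prop:alpha}(iii) every exponent larger than 2 occurs.

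The level is estimated by
\[
\widehat\mu=\frac1{nT}\sum_{i=1}^n\Big(X_i(T)-x_0-\int_0^T\widehat b^\star(X_i(t))\,dt\Big).
\]

\begin{cor}\label{cor:level}
Let $\chi=(\rho+(1-\rho)/n)/T$. Under the assumptions of Theorem \ref{thm:upper},
\[
\E|\widehat\mu-\mu|^2\le2d\chi+\ell^C\big(\E\|\widehat b^\star-b^\star\|^2+\psi(0)\big).
\]
In the setting of Theorem \ref{thm:lower}, every estimator of $\mu$ has maximal risk at least $c\chi$ on $\mathcal V$.
\end{cor}

The rates for $b$ itself are therefore obtained by adding $\chi$ to the rates for $b^\star$.

\begin{rem}
We have not determined the powers of the logarithm. For $d\ge3$, the lower bound holds without \eqref{stab}, but we do not claim that it is sharp when \eqref{stab} fails. Periodicity is used in an essential way, both in Lemma \ref{lem:minor} below and in the bound $\alpha\le1$.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{A minorization at all scales}

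\begin{lem}\label{lem:minor}
Under Assumption \ref{ass:b}, there are $c>0$ and $\kappa\in(0,1/(8\sqrt d)]$, depending only on $d,L,\gamma$, such that the following holds for all $\eps\in(0,1]$.
\begin{enumerate}
\item[(i)] Let $r=\eps+|z|$. Under $\Pp_{x,z}$, the law of $(X_1(1),Z(1))$ on $\Td\times\Td$ dominates $cr^{-d}$ times Lebesgue measure on $\Td\times B(z,\kappa r)$.
\item[(ii)] Let $|v|=1$. Under $\Pp_x$, the law of $(X_1(1),A_1v)$ dominates $c$ times Lebesgue measure on $\Td\times B(v,\kappa)$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Reduction.} The Brownian motion $\mathbf W=(\sqrt\rho W_0+\eps W_1,W_2-W_1)=:(W,W')$ has a covariance matrix $\Sigma$ with spectrum in $[1/3,3]$. In case (i), set
\[
U=(X_2-X_1-z)/r,\qquad F(x,u)=[b(x+z+ru)-b(x)]/r,\qquad\vartheta=\eps/r .
\]
In case (ii), set $U(t)=A_tv-v$, $F(x,u)=Db(x)(v+u)$ and $\vartheta=0$. In both cases, with $X=X_1$ and $x\in[0,1]^d$,
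\begin{equation}\label{system}
dX=b(X)\,dt+dW,\qquad dU=F(X,U)\,dt+\vartheta\,dW',\qquad(X(0),U(0))=(x,0).
\end{equation}
On $\{|u|\le1\}$, $F$ is bounded by $C$ and is $C$-Lipschitz, because $Db$ and $D^2b$ are bounded. Periodicity gives $\int F(x',u)\,dx'=0$. By \eqref{ND}, or by its limit as $z\to0$ in case (ii),
\[
\Gamma:=\int F(x',0)F(x',0)^\top dx'+\vartheta^2\,{\rm Id}\succeq c\,{\rm Id}.
\]
It suffices to show that the law of $(X(1),U(1))$ dominates $c$ times Lebesgue measure on $D_0=[0,1]^d\times B(0,\kappa)$.

\emph{A family of controls.} Let $\xi=(y,u)\in D:=[-1,2]^d\times\overline B(0,2\kappa)$ and $\zeta=\Gamma^{-1}u$. For $\kappa$ small, $\pi_u=1+F(\cdot,0)\cdot\zeta$ is a probability density on $[0,1]^d$ with values in $[1/2,3/2]$. Let $q\ge4$ be an integer. Cut $[0,1]^d$ into cubes $Q_1,\dots,Q_{q^d}$ of side $1/q$. Cut the time interval $[0,1]$ into $q$ equal rounds, and each round into consecutive slots of lengths $q^{-1}\int_{Q_l}\pi_u$.

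Define a path $x_\xi$ starting from $x$ as follows. During the first $q^{-d-2}$ time units of slot $l$, it moves linearly to the center of $Q_l$, and then it rests there. During the last $q^{-d-2}$ time units of $[0,1]$, it moves linearly to $y$. Put
\[
h_\xi(t)=\Big(x_\xi(t)-x-\int_0^tb(x_\xi(t'))\,dt',\ \vartheta\zeta t\Big).
\]
The map $\xi\mapsto h_\xi$ is Lipschitz for the supremum norm, and $\dot h_\xi$ is bounded and of bounded variation. The corresponding constants depend only on $d,L,\gamma,q$.

Solve \eqref{system} with $\mathbf W$ replaced by $\omega+h_\xi$, where $\omega$ is continuous, $\omega(0)=0$ and $\|\omega\|_\infty\le1/q$. Gronwall's lemma gives $\|X-x_\xi\|_\infty\le C/q$; here and in this paragraph, constants do not depend on $q$ or $\kappa$. As long as $|U|<1$, the process $U$ varies by $O(1/q)$ during a round, and $x_\xi$ is in motion for at most $2q^{-2}$ time units of the round. The increment of $U-\vartheta\omega'$ over a round starting at $t$, where $\omega'$ is the second component of $\omega$, is therefore
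\[
\frac1q\Big(\int F(x',U(t))\,\pi_u(x')\,dx'+\vartheta^2\zeta+O(1/q)\Big)=\frac1q\Big(\Gamma\zeta+O(\kappa|U(t)|)+O(1/q)\Big).
\]
We used here that $\int F(x',U(t))\,dx'=0$. Summing over the rounds, $|U(t)-tu|\le C(\kappa\sup_{[0,t]}|U|+1/q)$. We now fix $\kappa$ small, and then $q$ large. We obtain $\sup_{[0,1]}|U|\le5\kappa<1$, and
\[
|U(1)-u|\le\kappa/2,\qquad|X(1)-y|\le1/2 .
\]

\emph{Conclusion.} The map $\Phi_\omega\colon\xi\mapsto(X(1),U(1))$ is $C$-Lipschitz on $D$, by Gronwall's lemma. For $\xi_0\in D_0$, the map $\xi\mapsto\xi_0+\xi-\Phi_\omega(\xi)$ sends $D$ into itself. By Brouwer's theorem, $D_0\subset\Phi_\omega(D)$. A Borel set $E\subset D_0$ is thus the image of $\Phi_\omega^{-1}(E)$ under a $C$-Lipschitz map, so ${\rm Leb}(\Phi_\omega^{-1}(E))\ge c\,{\rm Leb}(E)$.

On $\{\|\mathbf W\|_\infty\le1/q\}$, integration by parts shows that $\int_0^1\dot h_\xi^\top\Sigma^{-1}d\mathbf W$ is bounded. The Cameron--Martin formula then gives, for every $\xi\in D$,
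\[
\Pp\big((X(1),U(1))\in E\big)\ge c\,\Pp\big(\|\mathbf W\|_\infty\le1/q,\ \Phi_{\mathbf W}(\xi)\in E\big).
\]
We integrate over $\xi\in D$, and use Fubini's theorem and $\Pp(\|\mathbf W\|_\infty\le1/q)\ge c$.
\end{proof}

Lemma \ref{lem:minor} lets us steer the distance between the paths. For $u\in[0,1/4]$ and any integer $k$,
\begin{equation}\label{steer}
k\ge C\Big(1+\Big|\log\frac{\eps+u}{\eps+|z|}\Big|\Big)\quad\Longrightarrow\quad\Pp_{x,z}\Big(\big||Z(k)|-u\big|\le\frac{\eps+u}{32}\Big)\ge c^k .
\end{equation}
Indeed, we can choose $z_0=z,z_1,\dots,z_k$ monotonically along a ray from the origin, with $|z_k|=u$ and $|z_{j+1}-z_j|\le\kappa r_j/8$, where $r_j=\eps+|z_j|$. From any point of $B(z_j,\kappa r_j/8)$, Lemma \ref{lem:minor}(i) gives probability at least $c$ of being in $B(z_{j+1},\kappa r_{j+1}/8)$ one time unit later.

\subsection{Proof of Proposition \ref{prop:alpha}}

For $p\in(0,2]$, an integer $N\ge1$ and a tuple $\bv$, we define an approximate eigenfunction by
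\begin{equation}\label{V}
V(x,\bv)=\frac1N\sum_{k=0}^{N-1}e^{-k\Lambda(p)}\,\E_x|A_k\bv|^p .
\end{equation}

\begin{lem}\label{lem:V}
Under Assumption \ref{ass:b}, the following bounds hold uniformly in $0<p'<p\le2$, in $k,N,x$, in unit vectors $v$ and in tuples $\bv$ of any length:
\begin{gather}
c\,e^{k\Lambda(p)}\le\E_x|A_kv|^p\le\E_x\|A_k\|_\op^p\le Ce^{k\Lambda(p)},\label{quasi}\\
c|\bv|^p\le V(x,\bv)\le C|\bv|^p,\qquad\E_xV(X_1(1),A_1\bv)=e^{\Lambda(p)}\big(1+O(1/N)\big)V(x,\bv),\label{eigen}\\
\Lambda(p)/p-\Lambda(p')/p'\ge c\,(p-p').\label{convex}
\end{gather}
\end{lem}

\begin{proof}
Note that $e^{-Lk}\le|A_kv|\le e^{Lk}$. For any matrix $A$, we have $\int_{B(v,\kappa)}|Aw|^pdw\ge c\|A\|_\op^p$. Indeed, $|Aw|\ge\|A\|_\op|w\cdot w_0|$ for some unit vector $w_0$, and $|w\cdot w_0|\ge\kappa/2$ on a fixed fraction of the ball. Lemma \ref{lem:minor}(ii), the Markov property and the boundedness of the density of $X_1(1)$ then yield
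\[
c\int\E_y\|A_k\|_\op^p\,dy\le\E_x|A_{k+1}v|^p\le\E_x\|A_{k+1}\|_\op^p\le C\int\E_y\|A_k\|_\op^p\,dy .
\]
So the supermultiplicative sequence $\inf_{x,v}\E_x|A_kv|^p$ and the submultiplicative sequence $\sup_x\E_x\|A_k\|_\op^p$ have a bounded ratio. By Fekete's lemma, $e^{k\Lambda(p)}$ lies between them. This proves \eqref{quasi}, and the first part of \eqref{eigen} follows. The second part is obtained by shifting the index in \eqref{V}.

For \eqref{convex}, let $Y=V(X_1(1),A_1v)/V(x,v)$, which takes values in $[c,C]$. If $w\in B(v,\kappa/4)$, then $(1+\kappa/4)w\in B(v,\kappa)$, and by homogeneity $V(y,(1+\kappa/4)w)-V(y,w)\ge cp$. With Lemma \ref{lem:minor}(ii), this gives ${\rm Var}(Y)\ge cp^2$. Let $t=p'/p$. Taylor's formula at $\E Y$ gives
\[
\E Y^t\le(\E Y)^t-c\,t(1-t)\,{\rm Var}(Y)\le\exp\big(t\Lambda(p)-cp'(p-p')+C/N\big).
\]
This holds for all $(x,v)$, and $V(x,w)^t$ is comparable to $|w|^{p'}$. Iterating and using \eqref{quasi}, we get $\Lambda(p')\le t\Lambda(p)-cp'(p-p')+C/N$. It remains to let $N\to\infty$.
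\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alpha}]
(i) For a fixed noise path, the flow $x\mapsto X_1(k)$ is the identity plus a periodic map, and its derivative is $A_k$. Hence $\int_{\Td}A_k\,dx={\rm Id}$, and $\int\E_x\|A_k\|_\op\,dx\ge1$. There is equality if $d=1$, since then $A_k>0$. By \eqref{quasi}, $\Lambda(1)\ge0$, with equality if $d=1$.

The function $\Lambda$ is $L$-Lipschitz. The ratio $\Lambda(p)/p$ is nondecreasing by Jensen's inequality, and strictly increasing on $(0,2]$ by \eqref{convex}. Its limit at 0 is $\lambda$. Indeed, for each $k$,
\[
\lambda\le\frac{\Lambda(p)}p\le\frac1{pk}\log\sup_x\E_x\|A_k\|_\op^p\xrightarrow[p\to0]{}\frac1k\sup_x\E_x\log\|A_k\|_\op .
\]
This proves (i). From \eqref{convex} we also obtain
\begin{equation}\label{sign}
\Lambda(p)\ge cp(p-\alpha)\quad\text{for }\alpha<p\le2,\qquad\Lambda(p)\le-cp(\alpha-p)\quad\text{for }0<p<\alpha .
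\end{equation}

(ii) We may assume that $\delta$ is small. Drive the two diffusions by the same noise. Gronwall's lemma gives $\|A_k-A_k'\|_\op\le\delta e^{Ck}$. For $k=\lfloor c\log(1/\delta)\rfloor$, the norms of $A_k$ and $A'_k$ are thus within a factor 2 of each other. By \eqref{quasi}, $|\Lambda_b-\Lambda_{b'}|\le C/k$ on $(0,2]$. If $\alpha'=\alpha(b')>\alpha=\alpha(b)$, then $\Lambda_{b'}(\alpha')=0$, and \eqref{sign} gives $c\alpha'(\alpha'-\alpha)\le\Lambda_b(\alpha')\le C/k$.

(iii) Condition \eqref{ND} clearly excludes other periods. Conversely, assume that there are none. For $|w|=1$, the left side of \eqref{ND} divided by $|z|^2$ is continuous and positive for $z\ne0$. As $z\to0$ in the direction $v$, it converges uniformly to $\int(w^\top Db\,v)^2$. This limit is positive, since otherwise all multiples of $v$ would be periods of $w\cdot b$. Compactness gives \eqref{ND}. The set of such drifts is open, by the triangle inequality in $\mathbb L^2$.

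Consider the complex Fourier coefficients $c_k\in\mathbb C^d$ of $b$, for $k\in\{1,\dots,2d\}^d$, and suppose that any $d$ of them are linearly independent. A given $w\ne0$ then annihilates at most $d-1$ of them. For each $j$, the box contains at least $d$ disjoint pairs of indices which are adjacent in direction $j$. For one such pair, both $w\cdot c_k$ are nonzero. A period $z$ of $w\cdot b$ satisfies $k\cdot z\in\Zz$ for both indices, so $z_j\in\Zz$. Our supposition says that a nonzero complex polynomial in the $c_k$ does not vanish, so it defines a dense connected set. The set of nondegenerate drifts contains it, and is therefore dense and connected too.

Now let $d=2$. By (ii), $\alpha$ is continuous, so its range is an interval. Let $G=\cos2\pi x_1+\cos2\pi x_2+\cos2\pi(x_1+x_2)$ and $b=(-\partial_2G,\partial_1G)$. Each $w\neq0$ annihilates at most one of the three frequencies, and any two of them generate $\Zz^2$, so $b$ is nondegenerate. As ${\rm div}\,b=0$, we have $\det A_k=1$, hence $\lambda\ge0$ and $\alpha=0$. Next, let $b=(\sin2\pi x_1,\sin2\pi x_2)$ and $0<p<1$. Here $A_k$ is diagonal, and the case $d=1$ gives $\sup_x\E_x\|A_k\|_\op^p<1$ for some $k$. This inequality persists for nearby nondegenerate drifts, which therefore have $\Lambda(p)<0$ and $\alpha>p$.
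\end{proof}

\subsection{Proofs of Propositions \ref{prop:moments} and \ref{prop:bursts}}

Let $p_0=a_0/2$ and $\nu=1+2/p_0$. We use the function \eqref{V} with $p\in[p_0,2]$ and $N=\lceil\ell^2\rceil$. The estimates \eqref{gronwall}--\eqref{contract} are written for the tuple $\bZ$, and they hold in the same way for $Z$ alone. We write $V_k$ for the value of $V$ at time $k$ along the process under consideration.

Let $\xi=\max_{2\le i\le n}\sup_{t\le1}|W_i(t)-W_1(t)|$. Then $\E\xi^2\le C\ell$, and $\{\xi\le\ell\}$ is overwhelming. Gronwall's lemma gives
\begin{equation}\label{gronwall}
\sup_{t\le1}|\bZ(t)|\le C(|\bz|+\eps\xi),\qquad\text{and}\qquad|\bZ(1)-A_1\bz|\le C(|\bz|^2+\eps\xi)\quad\text{if }|\bz|\le e^{-L}/4 .
\end{equation}
For the second bound, we use $|b(x+y)-b(x)-Db(x)y|\le2L(|y|\wedge|y|^2)$. Since $|A_1\bz|\le1/4$, the reduction modulo $\Zz^d$ only matters when the error before reduction is at least $1/4$, so it only changes the constant.

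For $x,y\ge0$, we have $|x^p-y^p|\le2|x-y|^{p_0}(x\vee y)^{p-p_0}$. With \eqref{quasi}, this gives
\[
|V(x,\bv)-V(x,\bv')|\le C|\bv-\bv'|^{p_0}(|\bv|+|\bv'|)^{p-p_0}.
\]
If $\eps\ell^\nu\le|\bz|\le\ell^{-\nu}$, then $|\bZ(1)-A_1\bz|\le C\ell^{-\nu}(1+\xi)|\bz|$. As $(\nu-1)p_0=2$, we obtain
\begin{equation}\label{nonlinear}
\E_{x,\bz}\big|V_1-V(X_1(1),A_1\bz)\big|\le C\ell^{-2}V_0\qquad\text{for }\eps\ell^\nu\le|\bz|\le\ell^{-\nu}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
Take $p=\alpha-1/\ell$. Then $\eps^p\le e^K\eps^\alpha$, and $\Lambda(p)\le-c/\ell$ by \eqref{sign}. We use \eqref{eigen} and \eqref{nonlinear} when $|\bz|\ge\eps\ell^\nu$, and \eqref{gronwall} otherwise. This gives
\begin{equation}\label{contract}
\E_{x,\bz}V_1\le(1-c/\ell)V_0+\ell^C\eps^\alpha\qquad\text{for }|\bz|\le\ell^{-\nu}.
\end{equation}

(i) Consider $Z$ alone. Choose $\bar v=c\,\ell^{-\nu p}$ so that $V(x,z)<\bar v$ implies $|z|\le\ell^{-\nu}$, and let $\bar V=V\wedge\bar v$. If $V_0<\bar v$, then \eqref{contract} holds for $\bar V$. If $V_0\ge\bar v$, then $\bar V_1\le\bar V_0$. So in all cases
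\begin{equation}\label{onestep}
\E_{x,z}\bar V_1\le\bar V_0+\ell^C\eps^\alpha .
\end{equation}
If $V_0\ge\bar v$, then $|z|\ge c\ell^{-\nu}$. We apply \eqref{steer} with $u=\ell^{-\nu-1}$ and $k=\lceil C\log\ell\rceil$. With probability at least $\ell^{-C}$, we get $|Z(k)|\le2(\eps+u)$, and then $\bar V_k\le\bar v/2+C\eps^\alpha$. If $V_0<\bar v$, we apply \eqref{contract} once and \eqref{onestep} $k-1$ times. In both cases,
\[
\E_{x,z}\bar V_k\le(1-\ell^{-C})\bar V_0+\ell^C\eps^\alpha .
\]
We iterate this inequality, and treat intermediate times with \eqref{onestep} and \eqref{gronwall}. Since $|z|^\alpha\le\ell^C\bar V(x,z)$ and $\bar V(x,0)=0$, this proves (i).

(ii) Consider the tuple $\bZ$, which starts from 0. Let $\sigma$ be the first integer $k$ with $|\bZ(k)|>\ell^{-\nu}$. By \eqref{contract}, the numbers $y_k=\E[V_k\mathbf 1_{\sigma\ge k}]$ satisfy $y_{k+1}\le(1-c/\ell)y_k+\ell^C\eps^\alpha$. Hence $y_k\le\ell^C\eps^\alpha$. Set
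\[
D_k=\sup_{k\le t\le k+1}|\bZ(t)|,\qquad S=\sum_{0\le k\le T\wedge\sigma}D_k^\alpha .
\]
By \eqref{gronwall}, $\E S\le\ell^CT\eps^\alpha$. So $S\le10\,\ell^CT\eps^\alpha$ with probability at least $9/10$. For $C_0$ large, this bound is less than $\ell^{-\nu}$. It then forces $\sigma>T$, because $D_\sigma^\alpha>\ell^{-\nu}$. On this event,
\[
\int_0^T|\bZ(t)|^2dt\le\sum_{0\le k\le T}D_k^2\le S^{2/\alpha}\le\ell^C\eps^2T^{2/\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bursts}]
We first claim that, from any $(x,z)$, with probability at least $\ell^{-C}(\eps/r)^a$ there is an integer $j\le\ell^C$ such that
\begin{equation}\label{scale}
\ell^{-C}r\le\eps+|Z(j)|\le\ell^Cr .
\end{equation}
Steps 1 and 2 prove the claim. They are concatenated by the Markov property.

\emph{Step 1: preparation.} If $a=\alpha$, Proposition \ref{prop:moments}(i) and Markov's inequality give $|Z|\le\ell^C\eps$ at a fixed integer time at most $\ell^C$, with probability at least $1/2$. If $r=1$, then $|z|\le\sqrt d\,r$. In both cases we may thus assume that $|z|\le\ell^Cr$. If $\eps+|z|\ge r\ell^{-2\nu-2}$, then \eqref{scale} already holds. Otherwise, set $r_1=\eps\ell^\nu$ and $r_2=r\ell^{-\nu}$, so that $r_1\ell^2\le r_2$ and $|z|\le r_2$. If $|z|<r_1\ell$, we apply \eqref{steer} with $u=2r_1\ell$, which costs a factor $\ell^{-C}$ in probability. We may therefore assume that $r_1\ell\le|z|\le r_2$.

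\emph{Step 2: the burst.} Take $p=a+1/\ell$, so that $\Lambda(p)\ge c/\ell$ by \eqref{sign}. Let $\bar V=V\wedge C'r_2^p$, with $C'$ so large that $V(x',z')$ and $V(X_1(1),A_1z')$ are at most $C'r_2^p$ whenever $|z'|\le r_2$. By \eqref{eigen} and \eqref{nonlinear},
\[
\E_{x',z'}\bar V_1\ge(1+c/\ell)\bar V_0\qquad\text{for }r_1\le|z'|\le r_2 .
\]
Let $\sigma$ be the first integer with $|Z(\sigma)|\notin[r_1,r_2]$. Put $y_k=\E_{x,z}\bar V_{k\wedge\sigma}$ and $\pi_*=\Pp_{x,z}(\sigma\le\ell^3,\,|Z(\sigma)|>r_2)$. For $k\le\ell^3$,
\[
y_{k+1}\ge y_k+\frac c\ell\,\E[\bar V_k\mathbf 1_{\sigma>k}],\qquad\E[\bar V_k\mathbf 1_{\sigma>k}]\ge y_k-Cr_1^p-C'r_2^p\pi_* .
\]
We have $y_0\ge c(r_1\ell)^p\ge4Cr_1^p$. Suppose that $C'r_2^p\pi_*\le y_0/4$. Then $y_{k+1}\ge(1+c/(2\ell))y_k$ for all $k\le\ell^3$. Since $y_0\ge T^{-C}$, this contradicts $y_k\le C'$. Hence
\[
\pi_*\ge c(r_1/r_2)^p\ge c(\eps/r)^a .
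\]
By \eqref{gronwall}, the event $\{\sigma\le\ell^3,\ |Z(\sigma)|>C(r_2+\eps\ell)\}$ has probability at most $e^{-c\ell^2}$. This is negligible compared with $\pi_*$, and the claim follows.

\emph{Step 3: information in the burst.} From a point satisfying \eqref{scale}, we apply \eqref{steer} with $u=r/4$. After $\lceil C\log\ell\rceil$ steps, $Z$ is at a point $z'$ with $r/5\le|z'|\le r/3$, with probability at least $\ell^{-C}$. The ball $B(z',\kappa r/5)$ is contained in $\{|y|\le r\}$. By Lemma \ref{lem:minor}(i), the conditional expectation of $(\Delta_1f)^2$ one time unit later is at least
\[
\frac c{r^d}\int_{B(z',\kappa r/5)}\|f(\cdot+y)-f\|^2dy=\frac{4c}{r^d}\sum_kf_k^2\int_{B(z',\kappa r/5)}\sin^2(\pi k\cdot y)\,dy\ge c\,\mathcal E_r(f).
\]
The last bound holds because the Fourier transform at $k$ of the uniform law on this ball has modulus at most $1-c(1\wedge r|k|)^2$. By the strong Markov property at the first integer satisfying \eqref{scale},
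\[
\sum_{0\le j\le\ell^C}\E_{x,z}(\Delta_1f(j))^2\ge\ell^{-C}(\eps/r)^a\,\mathcal E_r(f)\qquad\text{for all }(x,z).
\]
Since the starting point is arbitrary, the same bound holds with $j$ replaced by $j+t$, for any $t\in[0,1]$. Integrating over $t$ ends the proof.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:occ} and \ref{lem:accept}}

\begin{proof}[Proof of Lemma \ref{lem:occ}]
Cut $\Td$ into cubes of side $1/m$. By the heat kernel bound, from any starting point the expected time spent by $X_i$ in one cube during $[0,H]$ is at most
\[
\int_0^H\min\big(1,Cm^{-d}(1\vee t^{-d/2})\big)\,dt\le Cm^{-d}\big(H+m^{(d-2)_+}\log m\big)\le C\ell^{-2}\,\Theta m^{-d}.
\]
By Khasminskii's lemma and a union bound, there is an overwhelming event on which no path spends more than $\Theta m^{-d}$ time units in any cube. On this event, the time spent in a dyadic cube of side $1/M\ge1/m$ is at most $\Theta M^{-d}$. The first inequality now follows from \eqref{sampling}.

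For the second, let $M=m\wedge(1/r)$ and write $f=f'+f''$, where $f'$ contains the frequencies $|k|\le M$. The first inequality gives $\int_0^H(\Delta_if'')^2\le C\Theta\|f''\|^2$. If $X_{2i}$ is in a cube $Q$ of side $1/M$, then $|\Delta_if'|\le r\sup|\nabla f'|$, where the supremum is over $Q$ and its neighbours. By \eqref{sampling}, $\int_0^H(\Delta_if')^2\le C\Theta r^2\|\nabla f'\|^2$. Finally, $r^2\|\nabla f'\|^2+\|f''\|^2\le C\mathcal E_r(f)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:accept}]
Let $H\in[\ell^{C_1},2\ell^{C_1}]$ be a power of two, and let $\tau$ be the largest power of two not exceeding $J\ell^{-C_1-2}(\eps/r)^a$. Then $\ell^{-C}T(\eps/r)^a\le\tau\le T$. For $C_2$ large, \eqref{enough} gives $\tau\ge1\vee C\Theta$, with the constant of Lemma \ref{lem:occ}. It is enough to prove that the tuning $(r,H,\tau)$ is accepted for all $k$ on an overwhelming event.

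Let $\mathcal F_j$ be the $\sigma$-field generated by the noises up to time $jH$, and let $\Omega_j=\{\widehat\Psi_j\preceq P\}$. By Lemma \ref{lem:occ}, $\Pp(\Omega_j^c\,|\,\mathcal F_{j-1})\le e^{-c\ell^2}$. Proposition \ref{prop:bursts}, applied to each pair, gives $\E[\widehat\Psi_j\,|\,\mathcal F_{j-1}]\succeq(\ell^2/J)P$. Since $\widehat\Psi_j\preceq T^CP$ always, we get
\[
\E[\widehat\Psi_j\mathbf 1_{\Omega_j}\,|\,\mathcal F_{j-1}]\succeq\frac{\ell^2}{2J}\,P .
\]
Fix $k$ and set $R_j=u_j^\top Pu_j$, so that $R_1=1/P_{kk}$. On $\Omega_j$ we have $\widehat\Psi_jP^{-1}\widehat\Psi_j\preceq\widehat\Psi_j$, and therefore
\[
R_{j+1}=R_j-2u_j^\top\widehat\Psi_ju_j+u_j^\top\widehat\Psi_jP^{-1}\widehat\Psi_ju_j\le R_j-u_j^\top\widehat\Psi_ju_j .
\]
Summing over $j$, we obtain the first condition of \eqref{accept} on $\Omega=\bigcap_j\Omega_j$. As $u_j$ is $\mathcal F_{j-1}$-measurable, the last two displays also give, by induction,
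\[
\E[R_{J+1}\mathbf 1_\Omega]\le\Big(1-\frac{\ell^2}{2J}\Big)^JR_1\le\frac{e^{-\ell^2/2}}{P_{kk}} .
\]
Now $|Pu_{J+1}|^2\le TR_{J+1}$. By Markov's inequality, the probability that $\Omega$ holds and the second condition of \eqref{accept} fails is at most $nT\eps^{-2}e^{-\ell^2/2}$. A union bound over $k$ ends the proof.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:error} and Corollary \ref{cor:level}}

By Jackson's theorem, there is $b_m=\sum_{k\in\mathcal K}\beta_k\varphi_k$ such that
\begin{equation}\label{approx}
\|b^\star-b_m\|_\infty\le Cm^{-s}\le C\eps/\sqrt{nT}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:error}]
Fix $k$ and a tuning. Let $\beta\in\R^{\mathcal K\times d}$ be the matrix with rows $\beta_{k'}^\top$. For $t\in I_j$, let $g_i(t)=\sum_{k'}u_{j,k'}\Delta_i\varphi_{k'}(t)$. This process is adapted, because $u_j$ only depends on the earlier blocks. By \eqref{recursion}, $\sum_j\widehat\Psi_ju_j=e_k-Pu_{J+1}$. Inserting the equation of $Y_i$, we get
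\begin{align*}
\widetilde\theta_k-\theta_k={}&(\beta_k-\theta_k)-\beta^\top Pu_{J+1}+\frac1{n'}\sum_{i=1}^{n'}\int_0^{JH}g_i\,\Delta_i(b^\star-b_m)\,dt\\
&+\frac\eps{n'}\sum_{i=1}^{n'}\int_0^{JH}g_i\,d(W_{2i}-W_{2i-1}).
\end{align*}
Suppose that the tuning is accepted for $k$. Then $\frac1{n'}\sum_i\int g_i^2\,dt=\sum_ju_j^\top\widehat\Psi_ju_j\le1/P_{kk}$. Each of the first three terms is bounded by $C\sqrt{v_k}$. For the first, this follows from \eqref{approx} and $P_{kk}\le T$. For the second, it follows from \eqref{accept} and $\|b_m\|\le C$. For the third, it follows from \eqref{approx} and the Cauchy--Schwarz inequality.

Each coordinate of the last term is the terminal value of a continuous martingale. On the event of acceptance, its bracket is at most $2\eps^2/(n'P_{kk})\le6v_k$. By the exponential martingale inequality, the probability that the tuning is accepted and this term exceeds $\ell\sqrt{v_k}/2$ is at most $e^{-c\ell^2}$. There are at most $T^C$ choices of $k$ and of the tuning.
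\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:level}]
The error $\widehat\mu-\mu$ is the sum of a centered Gaussian vector with covariance $\chi\,{\rm Id}$ and of $(nT)^{-1}\sum_i\int_0^T(b^\star-\widehat b^\star)(X_i)\,dt$. We write $b^\star-\widehat b^\star=(b^\star-b_m)+(b_m-\widehat b^\star)$. The first part is bounded by \eqref{approx}. To the coordinates of the second we apply the Cauchy--Schwarz inequality and Lemma \ref{lem:occ} with $H=T$. Here $\Theta\le C\ell^3T$, by \eqref{stab} when $d\ge3$, and the exceptional event is negligible since $\|\widehat b^\star\|_\infty\le T^C$. For the lower bound, \eqref{info} gives $I(f)=|f|^2/\chi$ for a constant $f$. We apply Assouad's lemma with $M=1$ and $|f|^2=\chi$.
\end{proof}

\section*{Appendix: auxiliary results}

We used the following classical facts.

\medskip\noindent\textbf{Heat kernel bound} \citep{Aronson}. A Brownian motion on $\Td$ with a drift bounded by $L$ has a transition density bounded by $C(1\vee t^{-d/2})$, where $C$ depends only on $d$ and $L$.

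\medskip\noindent\textbf{Khasminskii's lemma} \citep{Khas}. If $X$ is a Markov process, $g\ge0$ and $\sup_x\E_x\int_0^Hg(X(t))\,dt\le1/2$, then $\sup_x\E_x\exp\big(\int_0^Hg(X(t))\,dt\big)\le2$.

\medskip\noindent\textbf{Exponential martingale inequality.} For a continuous local martingale $M$ with $M_0=0$ and for $x,v>0$, we have $\Pp(M_T\ge x,\ \langle M\rangle_T\le v)\le e^{-x^2/(2v)}$.

\medskip\noindent\textbf{Trigonometric polynomials.} By Jackson's theorem, for $M\ge1$, a periodic function with $C^s$ norm at most $L$ is within uniform distance $CLM^{-s}$ of a trigonometric polynomial with frequencies $|k|\le M$ and the same mean. If $M$ is an integer, $g$ has frequencies $|k|\le M$, and $Q$ ranges over the partition of $\Td$ into cubes of side $1/M$, then
\begin{equation}\label{sampling}
\sum_Q\sup_Q|g|^2\le CM^d\|g\|^2 .
\end{equation}
This follows by summing the Sobolev bound $\sup_Q|g|^2\le CM^d\sum_{|j|\le d}M^{-2|j|}\int_Q|\partial^jg|^2$ over $Q$ and using Parseval's identity.

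\medskip\noindent\textbf{Assouad's lemma} \citep[see][Chapter 2]{Tsy}. Let $g_\omega=g+\sum_{l=1}^M\omega_lf_l$ for $\omega\in\{0,1\}^M$, where the $f_l$ are orthogonal with common norm $\varrho$. Let $\omega^l$ be $\omega$ with its $l$th coordinate flipped. For any laws $\Pp_\omega$ and any estimator $\widetilde g$,
\[
\max_\omega\E_\omega\|\widetilde g-g_\omega\|^2\ge\frac{\varrho^2}4\,2^{-M}\sum_{\omega}\sum_{l=1}^M\big(1-\|\Pp_\omega-\Pp_{\omega^l}\|_{\rm TV}\big).
\]
By the inequalities of Pinsker and Jensen, the right side is at least $M\varrho^2/8$ if the average of ${\rm KL}(\Pp_\omega,\Pp_{\omega^l})$ over $(\omega,l)$ is at most $1/2$.

\end{document}
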